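\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{An Exponential Cost Law for Annealed Gibbs Sampling\\ with Many Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealing is expected to carry each run of a Gibbs sampler into a mode of the
model, and importance weights or tempering are expected to repair the
proportions of the modes. We prove that both steps break down when many modes
compete. In the Hopfield model with $N$ spins and $p$ random patterns, at a
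small load $\alpha=p/N$, the distribution concentrates near the patterns and
their negatives once the inverse temperature exceeds $1+K_0\sqrt\alpha$, for a
constant $K_0$. For every $K$, we show that a run started at random and kept at
inverse temperatures below $1+K\sqrt\alpha$ finds no pattern in $e^{cp}$
updates. This holds for every schedule, even one adapted to the patterns and to
the run, and it covers an open region of the retrieval phase with $p$
proportional to $N$. A schedule for a colder target must cross the same window.
At every fixed temperature below the transition, annealed importance sampling
therefore needs $e^{cp}$ updates to estimate the partition function, and we give
a schedule for which $(Ne^p)^C$ suffice. The model stores of order $N$
patterns, but this cost is polynomial only up to order $\log N$ patterns.
Simulated and parallel tempering are also exponentially slow in $p$.
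\end{abstract}

\section{Introduction}
\label{sec:intro}

An annealed Gibbs sampler is cooled from a temperature at which it moves freely
to one at which the distribution has separated modes. \citet{ali2026} asked how
its runs divide among these modes. For two modes they derived a law for the part
of the model's log-odds that the samples keep. For the Hopfield model with up to
four stored patterns, they found that single pattern sets depart from a theory in
which the patterns are alike, and they named the chance correlations between
patterns as a possible cause. In their analysis every run is won by some pattern,
and the error lies in the proportions. We ask what the correlations do when the
patterns are many, and what it then costs to correct the samples.

The answer is that no pattern wins. With $p$ patterns on $N$ spins, the
correlations dominate a window of inverse temperatures of width $\sqrt{p/N}$
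around the transition. In this window they favor combinations of all the
patterns over any single one. On the cold side of the window the model already
puts almost all of its probability near single patterns. We prove that a run
nevertheless stays away from every one of them for $e^{cp}$ updates, however its
temperature is varied within or above the window (Theorem~\ref{thm:trap}). The
distribution of the samples and that of the model are then almost disjoint.

Replica theory predicts a metastable spin-glass state in this region
\citep{ags1987}. A free-energy barrier around that state does not settle the
question, because it confines only runs that are close to equilibrium within the
state. A run that is quenched, reheated or steered by feedback is far from
equilibrium. Our proof uses the noise of the updates instead. A schedule that
amplifies the overlap with one pattern also amplifies this noise, in all $p$
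directions. The overlaps are bounded, so the amplified noise is bounded, and the
amplification that remains is too weak to bring out a pattern
(Section~\ref{sec:trap}).

The window also sets the cost of the standard corrections, at every fixed
temperature below the transition. Annealed importance sampling \citep{neal2001}
underestimates the partition function by an exponential factor unless it spends
$e^{cp}$ updates, and a schedule that jumps over the window succeeds with
$(Ne^p)^C$ updates (Theorem~\ref{thm:ais}). Simulated and parallel tempering,
with polynomially many temperatures, mix slowly as soon as $p\gg\log N$
(Theorem~\ref{thm:temper}). All three theorems hold from a large constant number
of patterns up to a small multiple of $N$.

\section{Background}
\label{sec:model}

\paragraph{The Hopfield model.}
The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in
$\{-1,+1\}^N$. They are the columns of a matrix $\Xi$, whose rows we write as
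$\xi_i\in\mathbb R^p$. The \emph{load} is $\alpha=p/N$. A configuration
$x\in\{-1,+1\}^N$ has the vector of \emph{overlaps} $m=\Xi^\top x/N$, and at
inverse temperature $\beta$ it has probability
\[
 \pi_\beta(x)=\frac{2^{-N}e^{\beta H(x)}}{Z_\beta},\qquad H=\frac N2|m|^2 .
\]
We write the correlation matrix of the patterns as
$\Sigma=\Xi^\top\Xi/N=I+\sqrt\alpha\,B$.

\paragraph{Gibbs sampling and schedules.}
A \emph{Gibbs update} at $\beta$ draws a site $i$ uniformly and gives $x_i$ a new
value with mean $\tanh\ell_i$, where $\ell_i=\beta(\xi_i\cdot m-\alpha x_i)$. A
\emph{schedule} chooses the $\beta$ of each update before its site is drawn.
Unless we say otherwise, this choice may depend on the patterns, on the past of
the run and on independent randomness.

\paragraph{The window and the modes.}
The natural units near the transition are
\[
 \theta=(\beta-1)/\sqrt\alpha,\qquad w=\alpha^{-1/4}m .
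\]
We say that a configuration has \emph{found a pattern} if $\|w\|_\infty\ge1$,
that is, if some overlap has magnitude at least $\alpha^{1/4}$. For $\beta>1$, let
$a>0$ solve $a=\beta\tanh a$. The modes lie near the $2p$ vectors
$\pm w_*e_\mu$, where $w_*=\alpha^{-1/4}a/\beta$ and the $e_\mu$ are the
coordinate vectors. Near the transition, $w_*\approx\sqrt{3\theta}$.

\paragraph{Typical patterns.}
A statement holds \emph{for typical patterns} if there are $\alpha_0,c,C>0$ such
that, whenever $\alpha\le\alpha_0$, it holds for all but a fraction $Ce^{-cp}$ of
the pattern sets. These constants depend only on the parameters that the
statement fixes, and the exceptional sets do not depend on the schedule. By
enlarging $C$ we may assume that $p$ is large. The constants $c,C$ may change from
line to line, and $C_0$ is an absolute constant.

The next lemma is a version of the results of \citet{bg1997}. We prove it in
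Appendix~\ref{app:eq}, because we need the estimates behind it uniformly in
$\beta$.

\begin{lemma}
\label{lem:eq}
Fix $\bar\beta>1$. There is $K_0$ such that, for typical patterns and
$1+K_0\sqrt\alpha\le\beta\le\bar\beta$, we have $w_*\ge\max(2,c\sqrt\theta)$, and
$w$ lies within distance $1/5$ of one of the vectors $\pm w_*e_\mu$ with
$\pi_\beta$-probability at least $1-e^{-p}$.
\end{lemma}

\paragraph{Importance weights.}
Annealed importance sampling uses a fixed schedule
$0=\beta_0\le\beta_1\le\dots\le\beta_M=\beta_f$, in which values may repeat. A run
starts from a uniform $X_0$, obtains $X_j$ from $X_{j-1}$ by one update at
$\beta_j$, and receives the weight
\[
 \omega=\exp\sum_{j=1}^M(\beta_j-\beta_{j-1})H(X_{j-1}).
\]
For a function $F$, let $\widehat Z(F)$ be the mean of $\omega F(X_M)$ over $n$
independent runs. It is an unbiased estimate of $Z_{\beta_f}\pi_{\beta_f}(F)$ and
costs $nM$ updates.

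\paragraph{Tempering.}
Take a ladder $0\le\beta_1<\dots<\beta_J=\beta_f$. Simulated tempering is the
reversible chain on pairs $(x,j)$, with equilibrium $\pi_{\beta_j}(x)/J$, whose
steps are Gibbs updates of $x$ or Metropolis moves of $j$. Parallel tempering
keeps one configuration at each $\beta_j$. Its steps are Gibbs updates of one
uniformly chosen configuration or Metropolis swaps of two.

\section{No run finds a pattern}
\label{sec:trap}

\begin{theorem}
\label{thm:trap}
Fix $K>0$. For typical patterns, the following holds for every schedule with
values in $[0,1+K\sqrt\alpha]$ and every $M\ge1$. A run that starts from a uniform
configuration, or from any configuration with $|m|\le\alpha^{1/3}$, finds a
pattern within its first $M$ updates with probability at most $CMe^{-cp}$.
\end{theorem}

Together with Lemma~\ref{lem:eq}, taken with $\bar\beta=2$, this bounds the error
of the samples.

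\begin{corollary}
\label{cor:tv}
Fix $K>K_0$. For typical patterns, every target
$\beta_f\in[1+K_0\sqrt\alpha,\,1+K\sqrt\alpha]$ and every schedule of $M$ updates
with values in $[0,\beta_f]$, the sample from a uniform start is at total
variation distance at least $1-CMe^{-cp}$ from $\pi_{\beta_f}$.
\end{corollary}

For a fixed target $\beta_f=1+\epsilon$, the corollary covers the loads between
$\epsilon^2/K^2$ and $\epsilon^2/K_0^2$, where $K$ may tend to infinity as
$\epsilon\to0$. At these loads annealing fails for a time exponential in $N$. The
proof of Theorem~\ref{thm:trap} uses only that
$\ell_i=\beta\xi_i\cdot m+O(\alpha)$, so it also allows the weak field of
\citet{ali2026}. We give it in the rest of this section.

\paragraph{The patterns.}
Define
\[
 \Phi(y)=\frac1N\sum_i\log\cosh(\xi_i\cdot y),\qquad
 P_r=e^{r(B-2)},\qquad
 k(r)=\int_{-2}^2e^{r(s-2)}\frac{\sqrt{4-s^2}}{2\pi}\,ds,
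\]
and let $\bar\Phi$ be the mean of $\Phi$ over pattern sets. The semicircle density
vanishes as a square root at its edge, so $k(r)$ is of order $(1+r)^{-3/2}$. Hence
\[
 I_0=\int_0^\infty\frac{k(r)^2}{k(2r)}\,dr<\infty .
\]
Also $\int_0^\infty k(r)\,dr=1$, which is the Stieltjes transform of the
semicircle law at $2$.

\begin{lemma}[Appendix~\ref{app:patterns}]
\label{lem:patterns}
Fix $Y,L,\eta>0$. For typical patterns:
\begin{enumerate}
\item[(i)] $\|B\|\le C_0$, and hence $\|\Sigma\|\le2$;
\item[(ii)] $\|N^{-1}\sum_id_i\xi_i\xi_i^\top\|\le C_0(\bar d\log(1/\alpha)+\alpha)$
for all $d\in[0,1]^N$, where $\bar d=N^{-1}\sum_id_i$;
\item[(iii)] $\|\nabla^2\Phi(y)-\nabla^2\bar\Phi(y)-\sqrt\alpha B\|\le
\alpha^{1/3}(|y|^2+\sqrt\alpha)$ for $|y|\le Y$;
\item[(iv)] every entry of $P_r-k(r)I$ has magnitude at most $\eta$ for
$0\le r\le2L$.
\end{enumerate}
\end{lemma}

Both $\Phi$ and $\bar\Phi$ vanish at $0$ together with their gradients. Integrating
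(iii) along rays therefore gives the same bound for the gradients with an extra
factor $|y|$, and for the values with an extra factor $|y|^2$.

\paragraph{Drift and noise.}
We place the updates at the rings of independent Poisson clocks, one of rate
$\alpha^{-1/2}$ for each site, and keep $\beta$ constant after the $M$th update.
The schedule becomes a predictable process $\beta_t$. The first $M$ updates occur
by time $M$, except with probability $e^{-p}$. The scaled overlaps obey
\begin{equation}
 dw_t=b_t\,dt+dW_t,\qquad
 b_t=\alpha^{-3/4}\big[\nabla\Phi(\beta_tm_t)-m_t\big]+O(\alpha^{1/4}),
 \label{eq:drift}
\end{equation}
where $W$ is a martingale and $\beta_t$ is bounded. The error comes from the term
$\alpha x_i$ in $\ell_i$, and we bound it with $\|\Sigma\|\le2$.

The next lemma says that $W$ behaves like a Brownian motion with variance $2/p$
in each direction. In particular, it is spread evenly over the eigenvectors of $B$.

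\begin{lemma}[Appendix~\ref{app:noise}]
\label{lem:noise}
Fix $R,\eta>0$ and positive integers $L$ and $1/h$. For typical patterns, the
following holds for every start, every schedule and every $s\ge0$.
\begin{enumerate}
\item[(a)] Except with probability $e^{-p}$, we have $|W_t-W_s|\le C_0\sqrt h$ for
all $t\in[s,s+h]$.
\item[(b)] Suppose that $\beta_t\le2$. Let $t_j=s+jh$ and
$\Delta_j=W_{t_j}-W_{t_{j-1}}$ for $1\le j\le L/h$. Except with probability
$Ce^{-cp}$, if $|w_t|\le R$ on $[s,s+L]$, then
\[
 \big|\Delta_j\cdot P_r\Delta_l-2h\,k(r)\mathbf 1_{j=l}\big|\le\eta,\qquad
 |v\cdot P_r\Delta_j|\le\eta
\]
for all $j,l$, all $r\in[0,2L]$ and all $v\in\{w_s,e_1,\dots,e_p\}$.
\end{enumerate}
\end{lemma}

We will choose $R$, then a level $\delta<1$, then $L$, all in terms of $K$. In
this section, $o(1)$ denotes a quantity that can be made arbitrarily small,
uniformly in the schedule, by next taking $h$, then $\eta$, then $\alpha$ small.
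We work on the event that, up to time $M+2L$, part (a) holds on all intervals of
the grids of steps $1$ and $h$, and part (b) holds for all integers $s$. This event
fails with probability at most $CMe^{-cp}$. A uniform start has $|m|\le\alpha^{1/3}$
except with probability $Ce^{-cp}$, by Eq.~\eqref{eq:hw} below. We may thus assume
that $|w_0|\le\alpha^{1/12}$. The remaining argument is deterministic.

\paragraph{The overlaps stay bounded.}
Write $y^3$ for the vector with entries $y_\mu^3$. Expanding $\tanh$ gives
$\nabla\bar\Phi(y)=y-|y|^2y+\frac23y^3+O(|y|^5)$, uniformly in $p$. By
Lemma~\ref{lem:patterns}(iii), as long as $|w|\le R$,
\begin{equation}
 b=(\theta-\beta^3|w|^2)\,w+\beta Bw+\tfrac23\beta^3w^3+o(1).
 \label{eq:normal}
\end{equation}
The first term only rescales $w$. The second turns it toward the top
eigenvectors of $B$. Only the third favors single patterns.

Let $\bar W$ interpolate $W$ linearly between integer times, and put
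$\tilde w=w-W+\bar W$. This path is absolutely continuous, starts at $w_0$, and
satisfies
\begin{equation}
 |\tilde w_t-w_t|\le2C_0,\qquad \Big|\frac{d\tilde w_t}{dt}-b_t\Big|\le C_0 .
 \label{eq:smooth}
\end{equation}
Suppose that $R/3\le|\tilde w|\le R/2$. For large $R$ we then have
$R/4\le|w|\le R$ and $|\tilde w||w|\le\frac98\,\tilde w\cdot w$. Since
$|w^3|\le|w|^3$,
\[
 \tilde w\cdot\frac{d\tilde w}{dt}\le
 (\tilde w\cdot w)\big(\theta+4C_0-\tfrac14\beta^3|w|^2\big).
\]
If $\beta\ge1/2$, this is negative for $R$ large in terms of $K$. If $\beta<1/2$,
it is negative because $\theta<-\alpha^{-1/2}/2$. We fix such an $R\ge1$. Then
$|\tilde w_t|\le R/2$, and so $|w_t|\le R$, up to time $M+2L$.

\paragraph{The amplification.}
Suppose that $\|w\|_\infty$ first reaches or exceeds $\delta$ at a time $t\le M$.
Let $s$ be the smallest nonnegative integer with $t-s\le L$. For $r\in[s,t)$ we
rewrite Eq.~\eqref{eq:normal} as
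\[
 b_r=(B-2+\lambda_r)w_r+f_r+o(1)(1+|\lambda_r|),\qquad
 \lambda_r=\theta_r+2-\beta_r^3|w_r|^2,\qquad f_r=\tfrac23\beta_r^3w_r^3 .
\]
The error includes $(\beta_r-1)Bw_r=\sqrt\alpha\,\theta_rBw_r$. We have
$\|f_r\|_\infty\le\delta^3$, $|f_r|\le\delta^2R$ and $\|f_r\|_1\le R^2$. For
$0\le q\le L$, Lemma~\ref{lem:patterns}(iv) then gives
\begin{equation}
 \begin{gathered}
 |P_qe_\mu|\le\sqrt{k(2q)}+o(1),\qquad
 |P_qf_r|\le\delta^2R\sqrt{k(2q)}+o(1),\\
 \|P_qf_r\|_\infty\le\delta^3k(q)+o(1).
 \end{gathered}
 \label{eq:decay}
\end{equation}

The schedule acts through the \emph{amplification}
$A(r)=\exp\int_r^t\lambda_q\,dq$. The rate $\lambda$ may be very negative, but it
is at most $K+2$. So $A\le e^{(K+2)L}$, and the total variation of $A$,
\[
 \int_s^tA|\lambda|\,dr=2\int_s^tA\max(\lambda,0)\,dr+1-A(s),
\]
is also bounded in terms of $K$ and $L$. Variation of constants, applied path by
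path, gives for every $u\in[s,t]$
\begin{equation}
 w_t=A(u)P_{t-u}w_u+\int_u^tA(r)P_{t-r}f_r\,dr
 +\sum_{u<t_j\le t}A(t_j)P_{t-t_j}\Delta_j+o(1).
 \label{eq:duhamel}
\end{equation}
Here we replaced $W$ by the step function equal to $W_{t_j}$ on $[t_j,t_{j+1})$.
The two differ by at most $C_0\sqrt h$, and $A(r)P_{t-r}$ has bounded variation,
so an integration by parts bounds the resulting error by $O(\sqrt h)$. It does not
matter that $A$ depends on the noise, since Lemma~\ref{lem:noise}(b) controls all
combinations of the $\Delta_j$ with bounded coefficients at once.

\paragraph{The noise limits the amplification.}
Put
\[
 S=\int_s^tA(r)^2\,k\big(2(t-r)\big)\,dr ,
\]
and take $u=s$ in Eq.~\eqref{eq:duhamel}. By Lemma~\ref{lem:noise}(b), the noise
sum has squared length
\[
 2h\sum_{s<t_j\le t}A(t_j)^2k\big(2(t-t_j)\big)+o(1)=2S+o(1),
\]
where the Riemann sum converges uniformly because $A$ has bounded variation. By
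the same lemma, its inner product with the first term is $o(1)$. These two terms
together therefore have length at least $\sqrt{2S}-o(1)$. By Eq.~\eqref{eq:decay}
and the Cauchy--Schwarz inequality, the integral has length at most
$\delta^2R\sqrt{LS}+o(1)$. Since $|w_t|\le R$,
\[
 R\ge\big(\sqrt2-\delta^2R\sqrt L\big)\sqrt S-o(1).
\]
We choose $L=1+\lceil64R^4/\delta^2\rceil$, so that $\delta^2R\sqrt L\le9R^3\delta$.
We choose $\delta$ so small that $9R^3\delta\le0.4$ and
$2R\sqrt{I_0}\,\delta^2\le1/4$. Then
\begin{equation}
 S\le4R^2 .
 \label{eq:budget}
\end{equation}
This bound depends neither on the schedule nor on the length $L$ of the time
interval.

\paragraph{No overlap grows.}
We now bound each coordinate in Eq.~\eqref{eq:duhamel}, with a better choice of $u$.
If $t-s\ge L-1$, Eq.~\eqref{eq:budget} provides a time $u\in[s,t]$ with
$A(u)^2k(2(t-u))\le4R^2/(L-1)$. By Eq.~\eqref{eq:decay}, every coordinate of the
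first term then has magnitude at most
\[
 \frac{2R^2}{\sqrt{L-1}}+o(1)\le\frac\delta4+o(1).
\]
If $t-s<L-1$, then $s=0$. In that case we take $u=0$, and the first term is $o(1)$
because $w_0$ is. Every coordinate of the integral has magnitude at most
\[
 \delta^3\int_s^tA(r)k(t-r)\,dr+o(1)\le\delta^3\sqrt{SI_0}+o(1)\le\frac\delta4+o(1),
\]
again by the Cauchy--Schwarz inequality. Every coordinate of the noise sum is
$o(1)$, by Lemma~\ref{lem:noise}(b). Thus $\|w_t\|_\infty\le\delta/2+o(1)<\delta$,
which contradicts the choice of $t$. So $\|w\|_\infty<\delta<1$ up to time $M$, and
Theorem~\ref{thm:trap} follows. \qed

\section{The cost of correcting the samples}
\label{sec:cost}

We now fix any target $\beta_f>1$, for example the value $1.6$ of
\citet{ali2026}. The window is narrow compared with the range from $0$ to
$\beta_f$, yet it determines the cost.

\begin{theorem}
\label{thm:ais}
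Fix $\beta_f>1$. For typical patterns, annealed importance sampling has the
following properties.
\begin{enumerate}
\item[(a)] For every nondecreasing schedule of $M$ updates and every number $n$
of runs,
\[
 \Pr\big(\widehat Z(1)\ge e^{-p/2}Z_{\beta_f}\big)\le CnMe^{-cp}.
\]
\item[(b)] There is a nondecreasing schedule with $M\le CN^5$, depending only on
$N$, $p$ and $\beta_f$, such that for $n\ge(Ne^p)^C$ and every $F$ with $|F|\le1$,
\[
 \E\big|\widehat Z(F)/Z_{\beta_f}-\pi_{\beta_f}(F)\big|\le C/N .
\]
\end{enumerate}
\end{theorem}

For $\log N\le p\le\alpha_0N$, the least cost at which this method estimates
$Z_{\beta_f}$ within a constant factor is therefore $e^{\Theta(p)}$. Part (b) also
gives the probability of each mode, if $F$ is its indicator.

\begin{theorem}
\label{thm:temper}
Fix $\beta_f>1$. For typical patterns and every ladder of $J$ inverse
temperatures that ends at $\beta_f$, the spectral gaps of simulated tempering and
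of parallel tempering are at most $CJe^{-cp}$.
\end{theorem}

\paragraph{Cooling and heating disagree.}
Let $\mathbb P$ be the law of a run $(X_0,\dots,X_M)$, and let
$\mathbb Q=(\omega/Z_{\beta_f})\,\mathbb P$. Each update is reversible for its own
$\pi_{\beta_j}$, and reversing the updates one at a time identifies $\mathbb Q$
\citep{crooks1998,neal2001}: under $\mathbb Q$, $X_M$ has law $\pi_{\beta_f}$, and
$X_{j-1}$ comes from $X_j$ by an update at $\beta_j$. The weights thus ask cooling
runs to stand in for heating runs. A heating run starts at a pattern and keeps it.

\begin{lemma}[Appendix~\ref{app:heat}]
\label{lem:heat}
Fix $\beta_f>1$. There is $K_1$ such that the following holds for typical
patterns. Start from $\pi_{\beta_f}$ and make at most $M$ updates at nonincreasing
inverse temperatures in $[1+K_1\sqrt\alpha,\beta_f]$. Then $\|w\|_\infty\ge1$
throughout, except with probability $CMe^{-p}$.
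\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ais}(a)]
Let $j$ be the last index with $\beta_j\le1+K_1\sqrt\alpha$, and let $E$ be the event
that $X_j$ has found a pattern. Under $\mathbb P$, $X_j$ is produced by the updates at
$\beta_1,\dots,\beta_j$, so $\mathbb P(E)\le CMe^{-cp}$ by Theorem~\ref{thm:trap}.
Under $\mathbb Q$, it is produced by the updates at $\beta_M,\dots,\beta_{j+1}$, so
$\mathbb Q(E^c)\le CMe^{-p}$ by Lemma~\ref{lem:heat}. The runs outside $E$
contribute to $\widehat Z(1)/Z_{\beta_f}$ an amount with mean $\mathbb Q(E^c)$. By
Markov's inequality, the probability in the theorem is at most
$n\,\mathbb P(E)+e^{p/2}\,\mathbb Q(E^c)$.
\end{proof}

\paragraph{Jumping over the window.}
For part (b), proved in Appendix~\ref{app:heat}, the schedule moves slowly on both
sides of the window and crosses it in one step. On the hot side a heating run is
in equilibrium, and on the cold side it is in equilibrium within its mode. For
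$p\ge\log N$, the jump changes $\beta$ by $O(\sqrt\alpha)$ at a moment when
$H=O(N\sqrt\alpha)$, so it adds only $O(p)$ to $\log\omega$.

\paragraph{A band of overlaps that is always rare.}
Tempering would need some temperature at which an overlap can pass from small to
large values. There is none.

\begin{lemma}[Appendix~\ref{app:eq}]
\label{lem:band}
Fix $\beta_f>1$. For typical patterns, every $\beta\in[0,\beta_f]$ and every $\mu$,
\[
 \pi_\beta\big(\tfrac12\le|w_\mu|\le1\big)\le Ce^{-cp}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:temper}]
By Lemma~\ref{lem:eq}, some $\mu$ has $\pi_{\beta_f}(|w_\mu|>1)\ge1/(2p)$. Let
$F(x)=\sign(w_\mu)\mathbf 1\{|w_\mu|>3/4\}$. It is odd in $x$, so it has mean zero at
every $\beta$. As a test function we use $F(x)$ for simulated tempering, and the sum
of $F$ over the $J$ configurations for parallel tempering. Its variance is at
least $1/(2pJ)$. Moves of $j$ and swaps do not change it. A Gibbs update moves
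$w_\mu$ by at most $2\alpha^{3/4}/p<1/4$, so it changes $F$ only if it starts in the
band of Lemma~\ref{lem:band}. The Dirichlet form is therefore at most $Ce^{-cp}$.
The spectral gap is at most the ratio of the two, and a smaller $c$ absorbs the
factor $p$.
\end{proof}

\section{Limitations and related work}
\label{sec:limits}

Theorem~\ref{thm:trap} does not cover unweighted runs that are cooled far beyond
the window. Whether they find a pattern in polynomial time, when $p$ is
proportional to $N$, remains open. Theorem~\ref{thm:ais}(a) concerns nondecreasing
schedules and the estimate of the partition function. It does not exclude that a
ratio $\widehat Z(F)/\widehat Z(1)$ is accurate for a particular $F$. We prove no
matching upper bound for tempering. The constants are not explicit, so the
theorems say nothing about the three or four patterns simulated by
\citet{ali2026}. The lower bounds concern these samplers only, since an algorithm
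that is given the patterns can start at them.

\paragraph{Related work.}
With few modes and no field, these methods are fast. Annealing samples the
Curie--Weiss model in polynomial time \citep{he2026}. Parallel tempering mixes
rapidly for that model \citep{mz2003} and for the Hopfield model with two patterns
\citep{lv2009}. Theorem~\ref{thm:temper} shows that this cannot extend to
$p\gg\log N$. Its mechanism, a bottleneck shared by all temperatures, is the one
that \citet{br2016} found at the first-order transition of the Potts model.
\citet{klr2022} sample Ising models of rank $p$ in time $N^{O(p)}$ by a different
algorithm.

\citet{ags1987} predicted that retrieval sets in by a first-order transition at
$\beta-1$ of order $\sqrt\alpha$. \citet{bg1997} proved concentration near the
patterns and local convexity on this scale, and \citet{abchim2026} determined the
limiting free energy. These results describe equilibrium. We know of no earlier
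proof that a randomly started Hopfield network misses every pattern for
exponential time in the retrieval phase.

The difference between a barrier and the fate of a natural start is familiar from
planted problems. \citet{bgj2020} proved slow recovery in tensor PCA from starts of
Gibbs type, and \citet{cmz2023} treated the empty start for planted clique.
Eq.~\eqref{eq:budget} is an inequality modeled on the equation that fixes the
Lagrange multiplier in the dynamics of the spherical spin glass
\citep{cd1995,bdg2001}. There the equation is solved at a constant temperature.
Here the inequality controls a nonlinear term under an arbitrary schedule.

\paragraph{Conclusion.}
With a few patterns, annealed Gibbs sampling reaches the modes in the wrong
proportions. With many, their chance correlations create a window in which it
reaches no mode at all. At every colder target, this window makes the cost of
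importance weights and of tempering exponential in the number of patterns.

\appendix

\section{The random patterns}
\label{app:patterns}

\paragraph{Two standard tools.}
Both are in \citet{v2018}. First, the unit sphere of $\mathbb R^p$ has a $1/4$-net
$\mathcal N$ with at most $9^p$ points. The norm of a vector, or of a symmetric
matrix, is at most twice the largest magnitude of its linear or quadratic form on
$\mathcal N$.

Second, let $\zeta\in\mathbb R^N$ have independent centered coordinates with
variance $\sigma^2$ and bounded sub-Gaussian norm. By the Hanson--Wright inequality,
$\zeta\cdot Q\zeta$ deviates from its mean by $\eta$ with probability at most
$2\exp(-c\min(\eta^2/\|Q\|_F^2,\eta/\|Q\|))$. Fix $\Xi$ with $\|\Sigma\|\le2$, and put
$b=\Xi^\top\zeta/\sqrt{Np}$. For a matrix $D$ of bounded norm, the matrix
$Q=\Xi D\Xi^\top/(Np)$ has rank at most $p$ and norm $O(1/p)$. With Hoeffding's
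inequality we find that, for each fixed $\eta>0$ and each vector $v$ of bounded norm,
\begin{equation}
 \big|b\cdot Db-\sigma^2\tr(D\Sigma)/p\big|\le\eta,\qquad|v\cdot b|\le\eta,
 \label{eq:hw}
\end{equation}
except with probability $Ce^{-cp}$.

\paragraph{Parts (i) and (ii) of Lemma~\ref{lem:patterns}.}
Part (i) is the usual bound $\|\Sigma-I\|\le C_0\sqrt\alpha$, which fails with
probability at most $2e^{-p}$ \citep[Theorem~4.6.1]{v2018}. For (ii), take
$v\in\mathcal N$ and $T=4\log(1/\alpha)$. Since $\E e^{(\xi_i\cdot v)^2/4}\le\sqrt2$,
we have $\E\exp[((\xi_i\cdot v)^2-T)_+/4]\le1+\sqrt2\alpha$. By Markov's inequality
and a union bound, $\sum_i((\xi_i\cdot v)^2-T)_+\le20p$ for all $v\in\mathcal N$,
except with probability $e^{-p}$. Then
$N^{-1}\sum_id_i(\xi_i\cdot v)^2\le T\bar d+20\alpha$ for every $d$.

\paragraph{Part (iii).}
We have $\nabla^2\Phi=\Sigma-\Psi$ and $\nabla^2\bar\Phi=I-\bar\Psi$, where
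\[
 \Psi(y)=\frac1N\sum_i\tanh^2(\xi_i\cdot y)\,\xi_i\xi_i^\top
\]
and $\bar\Psi=\E\Psi$. Direct evaluation and H\"older's inequality give
\begin{equation}
 \bar\Psi(ue_\mu)=\tanh^2(u)\,I,\qquad
 \|\bar\Psi(y)-\bar\Psi(y')\|\le C|y-y'|\,(|y|+|y'|).
 \label{eq:psi}
\end{equation}
For a unit vector $v$ and $j\ge2$, the $j$th moment of
$(\xi_i\cdot v)^2\tanh^2(\xi_i\cdot y)$ is at most
$\E[(\xi_i\cdot v)^{2j}(\xi_i\cdot y)^4]\le C^jj!\,|y|^4$. We apply Bernstein's
inequality, with a union bound over $\mathcal N$ and over an $\alpha$-net of the ball
$|y|\le Y$. Except with probability $e^{-p}$,
\[
 \|\Psi(y)-\bar\Psi(y)\|\le C|y|^2\sqrt{\alpha\log(1/\alpha)}+C\alpha\log(1/\alpha)
\]
on that net. Moving $y$ by $\alpha$ changes the numbers $\tanh^2(\xi_i\cdot y)$ by
amounts $d_i\in[0,1]$ with $\bar d\le2\alpha$. By (ii) and Eq.~\eqref{eq:psi}, the
bound extends to the whole ball. For small $\alpha$ it implies (iii).

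\paragraph{Part (iv).}
Take a complex $z$ with $|z|=2C_0+4$, and let $G=(z-B)^{-1}$ and $g=\tr G/p$. A prime
denotes the matrix obtained by deleting pattern $\mu$, and $G'=(z-B')^{-1}$. The
diagonal of $B$ is zero, and the rest of its $\mu$th column is
$b=\Xi'^\top\xi^\mu/\sqrt{Np}$. Schur's formula gives, for $\nu\ne\mu$,
\[
 G_{\mu\mu}=\frac1{z-b\cdot G'b},\qquad G_{\nu\mu}=G_{\mu\mu}(G'b)_\nu,\qquad
 \tr G-\tr G'=G_{\mu\mu}(1+b\cdot G'^2b).
\]
The last quantity is $O(1)$ by (i). Fix $\eta'>0$. We condition on the other
patterns, assuming $\|B'\|\le C_0$, and apply Eq.~\eqref{eq:hw} to $\xi^\mu$. For
small $\alpha$ and large $p$, it gives
\[
 G_{\mu\mu}=(z-g)^{-1}+O(\eta'),\qquad G_{\nu\mu}=O(\eta').
\]
Except with probability $Cp^2e^{-cp}$, this holds for all $\mu\ne\nu$ on a finite net
of the circle, and so on the whole circle. Averaging over $\mu$ gives
$g=(z-g)^{-1}+O(\eta')$. The map $g\mapsto(z-g)^{-1}$ contracts the unit disc by a
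factor of at least $9$, and its fixed point is the Stieltjes transform
$g_{\rm sc}(z)$ of the semicircle law. So every entry of $G-g_{\rm sc}I$ is
$O(\eta')$. Cauchy's formula for $e^{r(z-2)}$ gives (iv) when $\eta'$ is small in
terms of $L$ and $\eta$. \qed

\section{The noise of the updates}
\label{app:noise}

We prove Lemma~\ref{lem:noise}. In this appendix, $o(1)$ refers to $\alpha\to0$. We
use Freedman's inequality in continuous time \citep[Lemma~2.1]{vdg1995}: a
martingale $X$ that starts at $0$ and has jumps of size at most $b$ satisfies
\[
 \Pr\big(X_t\ge u\text{ and }\langle X\rangle_t\le V\text{ for some }t\big)
 \le\exp\Big(-\frac{u^2}{2(V+bu)}\Big).
\]

\paragraph{Part (a).}
We have $W_t-W_s=\alpha^{-1/4}N^{-1}\sum_i\xi_i\mathcal M_i(t)$, where
$\mathcal M_i$ is the martingale part of $x_i$ from time $s$ on. The spin is
bounded and its drift is $O(\alpha^{-1/2})$, so
$|\mathcal M_i|\le CL\alpha^{-1/2}$ on $[s,s+L]$.

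Fix $v\in\mathcal N$, and call site $i$ heavy if $|\xi_i\cdot v|>\alpha^{-1/2}$. At
most a fraction $2\alpha$ of the sites are heavy. By
Lemma~\ref{lem:patterns}(ii), they contribute to $v\cdot(W_t-W_s)$ at most
\[
 \frac{CL\alpha^{-1/4}}N\sum_{i\text{ heavy}}(\xi_i\cdot v)^2
 \le CL\alpha^{3/4}\log(1/\alpha)=o(1).
\]
The other sites contribute a martingale with jumps at most $2\alpha^{1/4}/p$. Its
predictable variation over a time $h$ is at most $8h/p$. Freedman's inequality and a
union bound over $\mathcal N$ give (a).

\paragraph{Comparison with independent spins.}
Give each ring a mark $U$, uniform on $[-1,1]$, and let the update set
$x_i=\sign(U+\tanh\ell_i)$. Define a second configuration $x^0$, equal to $x$ at
time $s$, whose update sets $x_i^0=\sign U$. Let $\mathcal M_i^0$ and $W^0$ be its
martingales, with $W_s^0=W_s$. We stop at time $s+L$ or when $|w|$ first exceeds
$R$. Until then, $N^{-1}\sum_i|\ell_i|\le C\alpha^{1/4}$.

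The number $D_t$ of sites where $x$ and $x^0$ differ starts at $0$ and has drift at
most $\alpha^{-1/2}(\sum_i|\ell_i|-D_t)$. Its martingale part has unit jumps and
predictable variation at most $LN\alpha^{-1/2}$. It therefore stays below
$N\alpha^{-1/4}$, except with probability $e^{-cN}$. Since $D_t\ge0$, this gives
$\int D_t\,dt\le CN\alpha^{1/4}$.

The difference $x_i-x_i^0$ jumps at a rate $\alpha^{-1/2}d_i$, where
$d_i\le\min(1,\mathbf 1\{x_i\ne x^0_i\}+|\ell_i|)$. Thus
$\int\bar d\,dt\le C\alpha^{1/4}$. We now repeat the proof of (a) for $W-W^0$. The
heavy sites again contribute $o(1)$. The remaining martingale has jumps at most
$4\alpha^{1/4}/p$. By Lemma~\ref{lem:patterns}(ii), its predictable variation is at
most
\[
 \frac{16}p\int\Big\|\frac1N\sum_id_i\xi_i\xi_i^\top\Big\|\,dt=\frac{o(1)}p .
\]
Hence $\sup|W-W^0|=o(1)$ until we stop, except with probability $Ce^{-p}$.

\paragraph{Part (b).}
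By (a), the $\Delta_j$ are bounded. It therefore suffices to prove (b), with a
smaller $\eta$, for the increments $\Delta_j^0$ of $W^0$ and for $r$ in a finite net.
We have $\Delta_j^0=\Xi^\top\zeta^j/\sqrt{Np}$, where $\zeta_i^j$ is $\alpha^{1/4}$
times the increment of $\mathcal M_i^0$ over $[t_{j-1},t_j]$. Given the past at time
$s$, these variables are centered and independent across sites. Each $x_i^0$ flips
at rate $\alpha^{-1/2}/2$, so $\E\zeta_i^j\zeta_i^l=2h\mathbf 1_{j=l}$. Moreover
$|\zeta_i^j|\le C\alpha^{-1/4}$, and on this range Freedman's inequality gives a
Gaussian tail. The $\zeta_i^j$ thus have bounded sub-Gaussian norm.

We apply Eq.~\eqref{eq:hw} with $D=P_r$ to $\zeta^j$ and to $\zeta^j\pm\zeta^l$. By
Lemma~\ref{lem:patterns}(i) and (iv), $\tr(P_r\Sigma)/p$ is as close to $k(r)$ as we
wish. Polarization and a union bound over $j$, $l$, $r$ and $v$ complete the
proof. \qed

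\section{The equilibrium distribution}
\label{app:eq}

\paragraph{An auxiliary variable.}
Given $x\sim\pi_\beta$, let $y$ be Gaussian with mean $\beta m$ and covariance
$\beta I/N$. Then
\begin{equation}
 \Pr(|y-\beta m|\ge r\mid x)\le e^{p-Nr^2/(4\beta)} .
 \label{eq:gauss}
\end{equation}
The law $\rho_\beta$ of $y$ has density proportional to $e^{-NV}$, where
$V(y)=|y|^2/(2\beta)-\Phi(y)$. Given $y$, the spins are independent with means
$\tanh(\xi_i\cdot y)$. Define $\bar V$ in the same way from $\bar\Phi$.

Let $1+K_0\sqrt\alpha\le\beta\le\bar\beta$. In this range $a^2$ is of order
$\beta-1$, so $\sqrt\alpha\le Ca^2/K_0$. We call the points $\pm ae_\mu$ the
\emph{centers}, and write $\dist(y)$ for the distance to the nearest one. At every
center, $V$ equals $V_*=a^2/(2\beta)-\log\cosh a\le0$. We use
Lemma~\ref{lem:patterns} with $Y=4\bar\beta$.

\paragraph{Near the centers.}
By Eq.~\eqref{eq:psi}, the Hessian of $\bar V$ at a center is
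$(a^{-1}\tanh a-\sech^2a)I$, which is of order $a^2$. Choose a small $\kappa<1/2$,
then $K_0$ large, then $\alpha$ small. Eq.~\eqref{eq:psi} and
Lemma~\ref{lem:patterns} give
\begin{equation}
 ca^2I\preceq\nabla^2V\preceq Ca^2I
 \label{eq:convex}
\end{equation}
on the ball $\mathcal B$ of radius $\kappa a$ around any center. The gradient
$\nabla V(ae_\mu)=-\sqrt\alpha\tanh(a)Be_\mu$ has length at most $C_0a\sqrt\alpha$. On
these balls, therefore,
\begin{equation}
 ca^2\dist(y)^2-C\alpha\le V(y)-V_*\le Ca^2\dist(y)^2+C\alpha .
 \label{eq:well}
\end{equation}

\paragraph{Away from the centers.}
We show that the lower bound of Eq.~\eqref{eq:well} holds everywhere. The function
$\phi(s)=\log\cosh\sqrt s$ has derivative
$\sum_{j\ge1}(s+\pi^2(j-\frac12)^2)^{-1}$. It is thus concave, with
$\phi''\le-c$ on $[0,Y^2]$. Let $s=|y|^2\le Y^2$ and $X=(\xi_1\cdot y)^2$, so that
$\E X=s$. Then
\[
 \phi(s)-\bar\Phi(y)\ge c\,\E(s-X)_+^2\ge\frac c4(\E|X-s|)^2
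 \ge c'\Var X\ge2c's\,(s-\|y\|_\infty^2).
\]
The third step uses H\"older's inequality and Bonami's inequality
$\E(X-s)^4\le81(\Var X)^2$ for quadratic polynomials in random signs. The last uses
$\Var X=2(s^2-\sum_\mu y_\mu^4)$. The function $s/(2\beta)-\phi(s)$ is strongly convex
on $[0,Y^2]$ and has its minimum $V_*$ at $a^2$. Hence
\[
 \bar V(y)-V_*\ge c\big[(s-a^2)^2+s(s-\|y\|_\infty^2)\big].
\]
If the bracket is small compared with $s^2+a^4$, then $s/a^2$ and
$\|y\|_\infty/a$ are both close to $1$, and $y$ lies in one of the balls. Outside
the balls we thus have $\bar V-V_*\ge c(|y|^4+a^4)$. By
Lemma~\ref{lem:patterns}, $|V-\bar V|\le C\sqrt\alpha|y|^2+\alpha^{1/3}|y|^4$, which is
at most half of this bound for large $K_0$ and small $\alpha$. For $|y|>Y$, we use
$V\ge|y|^2/(2\bar\beta)-\sqrt2|y|\ge c|y|^2$. In both cases
$V-V_*\ge ca^2\dist(y)^2$.

\paragraph{Proof of Lemma~\ref{lem:eq}.}
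Summing Gaussian integrals around the $2p$ centers gives, for $r\ge0$,
\[
 \int_{\dist\ge r}e^{-N(V-V_*)}\,dy\le e^{Cp-cNa^2r^2}(Na^2)^{-p/2}.
\]
Each ball contains the cube of side $(Na^2)^{-1/2}$ around its center. On this cube
$V-V_*\le C\alpha$, so the integral over the ball is at least
$e^{-Cp}(Na^2)^{-p/2}$. For each ball $\mathcal B$ and all $r\ge0$, we conclude that
\begin{equation}
 \rho_\beta(\dist\ge r)\le e^{Cp-cNa^2r^2},\qquad\rho_\beta(\mathcal B)\ge e^{-Cp}.
 \label{eq:conc}
\end{equation}
These constants remain valid when $K_0$ is enlarged. Take $r=\alpha^{1/4}/10$ here
and in Eq.~\eqref{eq:gauss}. Then $Na^2r^2\ge cK_0p$, and $w_*\ge c\sqrt\theta$, so
the lemma holds for large $K_0$. \qed

\paragraph{Proof of Lemma~\ref{lem:band}.}
Take a large $K\ge K_0$, and put $z=\alpha^{-1/4}y$. Lemma~\ref{lem:eq} covers
$\theta\ge K$. At $\theta=-K$, the function $V$ is even, and
$\nabla^2V\succeq\beta^{-1}I-\Sigma\succeq(K-C_0)\sqrt\alpha\,I$. Concentration for
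strongly log-concave measures gives $|z|^2\le C/(K-C_0)$ except with probability
$e^{-p}$. By Eq.~\eqref{eq:gauss}, $|w|<1/2$ except with probability $2e^{-p}$. The
law of $|w|$ increases stochastically with $\beta$, so this covers all
$\theta\le-K$.

Let $|\theta|\le K$. The law of $|z|$ also increases with $\beta$. By
Eq.~\eqref{eq:conc} at $\theta=K$, there is a constant $R$ such that $|z|\le R$
except with probability $e^{-p}$. By Eq.~\eqref{eq:gauss}, it suffices to bound the
probability of
\[
 E=\{z:\ |z|\le R,\ 0.4\le|z_\mu|\le1.1\}.
\]
On $|z|\le R+1$, Lemma~\ref{lem:patterns}(iii) shows that the density of $z$ is
proportional to $e^{p(U(z)+o(1))}$ as $\alpha\to0$, where
\[
 U(z)=\frac12z\cdot(\theta+B)z-\frac14|z|^4+\frac16\sum_\nu z_\nu^4 .
\]
We will find a bounded number of shifts $g$, of length at most $1$, such that each
$z\in E$ has $U(z+g)\ge U(z)+c$ for one of them. The part of $E$ that belongs to a
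given $g$ then has at most $e^{-cp/2}$ times the probability of its translate, which
proves the lemma.

With $\lambda=\theta+2-|z|^2$, we have
\[
 \nabla U=(B-2+\lambda)z+\tfrac23z^3,\qquad
 \nabla^2U\succeq B-2+\lambda-2zz^\top .
\]
The first three derivatives of $U$ are bounded on $|z|\le R+1$, uniformly in $p$.
Choose $L$ large and then $\eta$ small in Lemma~\ref{lem:patterns}(iv).

Suppose first that $\lambda\ge L^{-2}$. By (iv), the Laplace transform of the
spectral distribution of $B$ is close on $[0,2L]$ to that of the semicircle law. The
supports are bounded, so for small $\eta$ the two distributions are weakly close. A
positive fraction of the eigenvalues thus exceed $2-L^{-2}/2$. Fix
$\lceil8R^2L^2\rceil$ orthonormal eigenvectors with such eigenvalues. One of them,
$v$, has $(v\cdot z)^2\le L^{-2}/8$, and then $v\cdot\nabla^2U\,v\ge L^{-2}/4$. A small
fixed step along $v$ or $-v$ raises $U$ by a constant.

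Suppose next that $\lambda<L^{-2}$. Then
\[
 \int_0^Le^{\lambda r}P_re_\mu\cdot\nabla U\,dr
 =e^{\lambda L}P_Le_\mu\cdot z-z_\mu+\frac23z_\mu^3\int_0^Le^{\lambda r}k(r)\,dr+O(\eta).
\]
The first term has magnitude at most $eR\sqrt{k(2L)+\eta}$. The last integral is at
most $e^{1/L}$, and $\frac23z_\mu^2<0.81$. So the right side has magnitude at least
$0.05$. Hence $|P_re_\mu\cdot\nabla U|\ge c$ for some $r$ in a fixed finite net of
$[0,L]$. A small fixed step along $\pm P_re_\mu$ raises $U$ by a constant. \qed

\section{Heating runs}
\label{app:heat}

\paragraph{Proof of Lemma~\ref{lem:heat}.}
We use the clocks of Section~\ref{sec:trap}. By Lemma~\ref{lem:noise}(a) with
$h=1$, Eq.~\eqref{eq:smooth} holds during the whole run, except with probability
$CMe^{-p}$. By Lemma~\ref{lem:eq}, we may assume that $w_0$ is within $1/5$ of one of
the modes, say $w_*e_1$. Write $\tilde w=ue_1+v$ with $v\perp e_1$. We show that, for
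a small constant $\iota$,
\begin{equation}
 u\ge\iota\sqrt{\theta_t},\qquad|v|\le\iota u
 \label{eq:cone}
\end{equation}
at all times. This holds at time $0$. It proves the lemma, because it gives
$w_1\ge\iota\sqrt{K_1}-2C_0\ge1$ for large $K_1$.

Let $\bar b(w)=\alpha^{-3/4}[\nabla\bar\Phi(\beta\alpha^{1/4}w)-\alpha^{1/4}w]$. Its
Jacobian is $\theta I-\beta\alpha^{-1/2}\bar\Psi(\beta\alpha^{1/4}w)$, which has norm
at most $\theta+C|w|^2$. By Eq.~\eqref{eq:psi}, for $|v|\le u$,
\[
 \bar b(\tilde w)=g(u)e_1+g'(u)v+O(u|v|^2),\qquad
 g(u)=\alpha^{-3/4}\big[\tanh(\beta\alpha^{1/4}u)-\alpha^{1/4}u\big].
\]
Since $|m|\le\sqrt2$, we have $\alpha^{1/4}u\le2$. In this range,
$g(u)\ge\theta u-Cu^3$ and $g(u)-ug'(u)\ge cu^3$.

Consider the larger region $u\ge\iota\sqrt{\theta_t}/2$, $|v|\le2\iota u$. There,
Eqs.~\eqref{eq:drift} and~\eqref{eq:smooth} and Lemma~\ref{lem:patterns} give
\[
 \Big|\frac{d\tilde w}{dt}-\bar b(\tilde w)\Big|\le C(\theta+u^2)+C\alpha^{1/3}u^3
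 \le\iota^2u^3,
\]
if $K_1$ is large and $\alpha$ is small in terms of $\iota$. For small $\iota$, it
follows that in this region
\[
 \frac{du}{dt}\ge\theta u-Cu^3>0\quad\text{if }u\le\iota\sqrt\theta,\qquad
 \frac d{dt}\frac{|v|}u\le-c\iota u^2+C\iota^2u^2<0\quad\text{if }|v|\ge\iota u .
\]
Since $\theta_t$ does not increase, the path cannot leave the region of
Eq.~\eqref{eq:cone}. \qed

\paragraph{The schedule of Theorem~\ref{thm:ais}(b).}
Let $q=p+\log N$ and $\epsilon_*=K\sqrt{q/N}$, for a large constant $K$. Put
$J=\lceil N\beta_f\rceil$ and $\tau=\beta_f/J$. Level $j$ has inverse temperature
$j\tau$. It is \emph{hot} if $j\tau\le1-\epsilon_*$ and \emph{cold} if
$j\tau\ge1+\epsilon_*$. Let $j_-$ be the last hot level and $j_+$ the first cold one.
The schedule makes $N^4$ updates at each of the levels $1,\dots,j_-$ and
$j_+,\dots,J$. If $X^{(j)}$ is the configuration with which the cooling run enters
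level $j$, then
\begin{equation}
 \omega=e^{(j_+-j_-)\tau H(X^{(j_+)})}\prod_{j\ne j_+}e^{\tau H(X^{(j)})},
 \label{eq:weight}
\end{equation}
where the product runs over the other levels visited, and $0\le\tau H\le1$. Under
$\mathbb Q$, $X^{(j)}$ is the configuration with which the heating run leaves level
$j$. We use Appendix~\ref{app:eq} with $\bar\beta=\beta_f+1$, and set
$\varepsilon=N^{-10}$.

\paragraph{Equilibrium within a mode.}
Attach the variable $y$ to the start of the heating run. By Eq.~\eqref{eq:conc}, it
lies in one of the $2p$ balls except with probability $\varepsilon$. We condition on
which, and take its center to be $ae_1$. At a cold level $j\le J+1$, let $a_je_1$
and $\mathcal B_j$ be the corresponding center and ball, and let
$\chi_j(x)=\Pr(y\in\mathcal B_j\mid x)$. At a hot level, put
$\mathcal B_j=\mathbb R^p$ and $\chi_j=1$. The law of $x$ given $y\in\mathcal B_j$ is
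\[
 \nu_j(x)=2^{-N}e^{j\tau H(x)}\chi_j(x)/z_j,\qquad
 z_j=Z_{j\tau}\,\rho_{j\tau}(\mathcal B_j).
\]
The conditioned heating run starts from $\nu_J$.

At a cold level, define the core
$\mathcal C_j=\{x:|j\tau m-a_je_1|\le\kappa a_j/2\}$. We have $Na_j^4\ge cK^2q$. For
large $K$, Eqs.~\eqref{eq:gauss} and~\eqref{eq:conc} therefore give
$\nu_j(\mathcal C_j)\ge1-\varepsilon$. One spin flip moves $m$ by $2\sqrt p/N$, and
$a_{j+1}-a_j=O(1/(Na_j))$. Both are negligible compared with $\kappa a_j$. By
Eq.~\eqref{eq:gauss}, $\chi_i\ge1-\varepsilon$ on $\mathcal C_j$ and on its
neighbors, for every cold $i$ with $|i-j|\le1$. In particular
$\nu_j(1-\chi_{j+1})\le2\varepsilon$. Since
$\nu_j(e^{\tau H}\chi_{j+1})\le z_{j+1}/z_j$, we obtain
\begin{equation}
 1\le\nu_j(e^{\tau H})\le(1+C\varepsilon)\frac{z_{j+1}}{z_j},\qquad
 \nu_{j+1}\le C\nu_j\ \text{ on }\mathcal C_{j+1}.
 \label{eq:ratio}
\end{equation}

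\paragraph{Mixing within a mode.}
We follow the argument of \citet{bb2019}. On the convex set $\mathcal B_j$ we have
$\nabla^2V\succeq\gamma I$ with $\gamma=c\epsilon_*$. This is Eq.~\eqref{eq:convex} at
a cold level, and it follows from $\nabla^2V\succeq\beta^{-1}I-\Sigma$ at a hot one.
The conditional law of $y$ then satisfies
$\Var G\le(N\gamma)^{-1}\E|\nabla G|^2$ for smooth $G$ \citep{bl1976}. For
$G(y)=\E(F\mid y)$, Bessel's inequality gives
\[
 |\nabla G|^2=|\Xi^\top\Cov(F,x\mid y)|^2\le2N\Var(F\mid y).
\]
By the Efron--Stein inequality given $y$, and because dropping the conditioning on
$y$ can only raise an expected conditional variance,
\[
 \Var_{\nu_j}F\le\Big(1+\frac2\gamma\Big)\E\Var(F\mid y)
 \le\Big(1+\frac2\gamma\Big)\sum_i\E\Var_{\nu_j}\big(F\mid(x_l)_{l\ne i}\big).
\]
So the Gibbs sampler of $\nu_j$, whose eigenvalues are nonnegative, has spectral gap
at least $N^{-2}$. From any $x$ with $\nu_j(x)\ge e^{-CN}$, it is within $\varepsilon$
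of $\nu_j$ after $N^4$ updates.

At a hot level this is the actual sampler, and every $x$ qualifies. At a cold
level every $x\in\mathcal C_j$ qualifies, and on $\mathcal C_j$ the transition
probabilities differ from the actual ones by $O(\varepsilon)$ in total variation.
Start the sampler of $\nu_j$ from $\nu_{j+1}$, or from $\nu_J$ if $j=J$. By
Eq.~\eqref{eq:ratio} and stationarity, it stays in $\mathcal C_j$ for all $N^4$
updates except with probability $CN^4\varepsilon$. Adding the errors of all levels,
we find that the joint law of the $X^{(j)}$ is within $CN^5\varepsilon$ of the product
of the $\nu_j$.

\paragraph{The weights.}
Under this product law, Eq.~\eqref{eq:ratio} shows that the product in
Eq.~\eqref{eq:weight} has mean at most
\[
 C\,\frac{Z_{(j_-+1)\tau}}{Z_\tau}\,\frac{z_{J+1}}{z_{j_++1}}
 \le\frac{C'Z_{\beta_f}}{\rho_{(j_++1)\tau}(\mathcal B_{j_++1})}\le e^{Cp}Z_{\beta_f}.
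\]
Here we used that $Z_\beta\ge1$ increases with $\beta$, that
$z_{J+1}\le eZ_{\beta_f}$, and Eq.~\eqref{eq:conc}. On $\mathcal C_{j_+}$ we have
$H\le CN\epsilon_*$, so the remaining factor of $\omega$ is at most
$e^{CN\epsilon_*^2}=e^{CK^2q}$. These bounds hold for each of the $2p$ balls. By
Markov's inequality, there is $\Lambda=e^{Cq}$ with
$\mathbb Q(\omega>\Lambda Z_{\beta_f})\le C/N$.

As in \citet{cd2018}, we split each term of the estimate at
$\omega=\Lambda Z_{\beta_f}$. After division by $Z_{\beta_f}$, the lower part has
second moment at most $\Lambda$ under $\mathbb P$, and the upper part has mean
magnitude at most $\mathbb Q(\omega>\Lambda Z_{\beta_f})$. Hence
\[
 \E\big|\widehat Z(F)/Z_{\beta_f}-\pi_{\beta_f}(F)\big|
 \le\sqrt{\Lambda/n}+2\,\mathbb Q(\omega>\Lambda Z_{\beta_f})\le C/N
\]
for $n\ge N^2\Lambda$. Since $e^q=Ne^p$, this proves Theorem~\ref{thm:ais}(b). \qed

\end{document}
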